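# Bounding the Fusion Loss of Decentralized Gaussian Processes via Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In collective online learning of Gaussian processes, each agent summarizes its data by an importance-sampled estimate of its posterior's natural parameters, and the network adds these estimates into a global model. Hoang, Hoang, Low and How proved that, for $s$ agents and $m$ inducing inputs, $\mathcal O((m^2s^2/\epsilon^2)\log(ms/\delta))$ samples per agent keep the error of this model below $\epsilon$ with probability at least $1-\delta$. Their argument passes Hoeffding's inequality through two union bounds. This note replaces all three steps by a count of the nonzero terms in one even moment of the error. The proof is self-contained, and its only tail estimate is Markov's inequality. Under the same hypotheses, it also improves $\log(ms/\delta)$ to $\lceil\log_2(1/\delta)\rceil$.

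## 1 Introduction

The COOL-GP framework of Hoang et al. [1] lets agents with different hyperparameters merge their sparse *Gaussian process* (GP) models without a server. To keep online updates cheap, each agent replaces an expectation over its hyperparameters by an average over $k$ stored samples. The main theorem of [1] says how large $k$ should be for the resulting *fusion loss* to be small with high probability.

The proof in [1, Appendices G and H] has three probabilistic stages: (a) Hoeffding's inequality [2], which rests on an estimate of moment generating functions, controls one entry of one agent's representation; (b) a union bound over entries controls that agent; and (c) a union bound over agents controls the network. One can avoid stage (b) by invoking a stronger tool, such as Pinelis's martingale inequality [3], or McDiarmid's inequality together with a variance calculation, as in Bach [4, Proposition 12]. Either choice leaves the main work inside the cited inequality.

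This note gives a proof that needs none of these tools. An agent's error is an average of independent, centered vectors (Section 3), and the network's error is the sum of the agents' errors (Section 4). An even power of the norm of such an average expands into products of inner products. A product has mean zero whenever some sample occurs in it exactly once, and a crude count of the other products already gives the theorem (Section 5). The whole argument is in Appendices A and B.

The technique is the classical moment method, presented for scalar sums by Tao [5, Section 2.1] and familiar from tail bounds under limited independence [6, 7]. The resulting vector inequality is also known. For example, Nguyen-Cung and Nguyen [8, Lemma 1] derive a bound of the same form from bounded differences and orthogonality. The contribution here is the observation that the scalar count, applied directly to inner products, is enough to prove the fusion theorem in full.

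## 2 Background and Notation

We recall the setting of [1]. The agents share distinct inducing inputs $\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^d$ with kernel matrix $\mathbf K=[\exp(-\frac12\|\mathbf z_a-\mathbf z_b\|^2)]_{a,b}$. Agent $i\in\{1,\dots,s\}$ holds inputs $\mathbf x_{i,1},\mathbf x_{i,2},\dots$ and a vector $\mathbf y_i$ of outputs. For a projection matrix $\mathbf W\in\mathbb R^{d\times d}$, its cross-covariance matrix is

$$\mathbf K_i(\mathbf W)=\left[\sigma_s\exp\left(-\tfrac12\|\mathbf W\mathbf x_{i,b}-\mathbf z_a\|^2\right)\right]_{a,b}.$$

The signal and noise variances are $\sigma_s^2$ and $\sigma_n^2$. The prior density $p(\mathbf W)$ is standard Gaussian, and agent $i$ has its own factorized Gaussian variational density $q_i(\mathbf W)$. As in the analysis of [1], the data and the $q_i$ are fixed, and probabilities refer to the sampling of projection matrices.

A *representation* is a pair $[\mathbf A;\mathbf v]$ of an $m\times m$ matrix and an $m$-vector. Following [1, Appendix G], we treat it as a vector in $\mathbb R^{m(m+1)}$ with the Euclidean norm and inner product.

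## 3 Agent Representation

Let $\mathbf R_0=[\mathbf K^{-1};\mathbf 0]$ be the representation of the GP prior, and put

$$\mathbf H_i(\mathbf W)=\sigma_n^{-2}\left[\mathbf K^{-1}\mathbf K_i(\mathbf W)\mathbf K_i(\mathbf W)^\top\mathbf K^{-1};\ \mathbf K^{-1}\mathbf K_i(\mathbf W)\mathbf y_i\right],\qquad \mathbf G_i(\mathbf W)=\frac{q_i(\mathbf W)}{p(\mathbf W)}\mathbf H_i(\mathbf W).$$

Agent $i$ draws $\mathbf W_{i,1},\dots,\mathbf W_{i,k}$ independently from $p$. Summed over its data blocks, the exact and approximate representations defined in [1, Section 3.1] are

$$\mathbf R_i=\mathbf R_0+\mathbb E_{q_i}[\mathbf H_i],\qquad \widehat{\mathbf R}_i=\mathbf R_0+\frac1k\sum_{t=1}^k\mathbf G_i(\mathbf W_{i,t}).\tag{1}$$

Throughout, we use the boundedness hypothesis under which the theorem of [1] is proved:

> **(H)** For every $i$, each entry of $\mathbf G_i(\mathbf W)$ stays in an interval of length at most a constant $C>0$.

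**Remark 1.** In [1, Appendix G], this hypothesis is stated for the entries of $\widehat{\mathbf R}_i$. The two forms are equivalent: averaging preserves an interval, and taking all $k$ samples equal to $\mathbf W$ gives $\widehat{\mathbf R}_i=\mathbf R_0+\mathbf G_i(\mathbf W)$. A finite $C$ exists whenever all variances of the $q_i$ are below $1$, since $q_i/p$ and $\mathbf H_i$ are then both bounded. Although (H) appears in [1] only inside the proof, the theorem is false if it is simply dropped (Appendix C).

## 4 Model Fusion

Fusion adds the local representations and removes the surplus copies of the prior [1, Section 4.2]:

$$\mathbf R_g=\sum_{i=1}^s\mathbf R_i-(s-1)\mathbf R_0,\qquad \widehat{\mathbf R}_g=\sum_{i=1}^s\widehat{\mathbf R}_i-(s-1)\mathbf R_0.\tag{2}$$

The fusion loss is $\|\widehat{\mathbf R}_g-\mathbf R_g\|$. The sample sets of different agents may be identical, independent, or dependent in any other way.

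## 5 Theoretical Analysis

We first bound the even moments of one agent's error, and then choose one moment to bound the fusion loss. Write $B=C\sqrt{m(m+1)}$.

**Lemma 1 (Representation Moments).** *For every agent $i$ and every integer $r\ge1$,*

$$\mathbb E\|\widehat{\mathbf R}_i-\mathbf R_i\|^{2r}\le\left(4rB^2/k\right)^r.$$

**Proof.** See Appendix A.

**Theorem 1 (Fusion Loss).** *Let $\epsilon>0$ and $\delta\in(0,1)$. Then $\Pr(\|\widehat{\mathbf R}_g-\mathbf R_g\|\le\epsilon)\ge1-\delta$ whenever*

$$k\ \ge\ \frac{8C^2\,m(m+1)\,s^2}{\epsilon^2}\left\lceil\log_2\frac1\delta\right\rceil.$$

**Proof.** See Appendix B.

In particular, $k=\mathcal O((m^2s^2/\epsilon^2)\log(ms/\delta))$ samples suffice, with $C$ absorbed into the constant as in [1]. This is [1, Theorem 1], and the case $s=1$ is [1, Lemma 1].

**Remark 2.** If the agents sample independently of one another, $s^2$ can be replaced by $s$. Indeed, inequality (4) of Appendix A uses only that the vectors are independent, centered and of norm at most $B$. Applied to all $sk$ vectors at once, it gives $\mathbb E\|\widehat{\mathbf R}_g-\mathbf R_g\|^{2r}\le(4rsB^2/k)^r$. Markov's inequality then applies as in Appendix B.

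## 6 Conclusion

The fusion guarantee of COOL-GP follows from counting the index sequences in which every index repeats. The count treats a representation as a single vector, so neither $\epsilon$ nor $\delta$ has to be divided among entries or agents. This is also why $m$ and $s$ disappear from the logarithm.

## References

[1] Hoang, T. N., Hoang, Q. M., Low, K. H., and How, J. (2018). Collective online learning via decentralized Gaussian processes in massive multi-agent systems. arXiv:1805.09266. Our numbering follows this version. A conference version appeared as *Collective online learning of Gaussian processes in massive multi-agent systems*, Proc. AAAI, 2019.

[2] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

[3] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706.

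[4] Bach, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.

[5] Tao, T. (2012). *Topics in Random Matrix Theory*. American Mathematical Society.

[6] Bellare, M. and Rompel, J. (1994). Randomness-efficient oblivious sampling. In *Proc. FOCS*.

[7] Schmidt, J. P., Siegel, A., and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8, 223–250.

[8] Nguyen-Cung, T. and Nguyen, B. T. (2026). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

## A Proof of Lemma 1

Let $\mathbf Y_t=\mathbf G_i(\mathbf W_{i,t})-\mathbb E_p[\mathbf G_i]$. These vectors are independent and centered. By (H), their entries lie in $[-C,C]$, so $\|\mathbf Y_t\|\le B$. Since $\mathbb E_p[\mathbf G_i]=\mathbb E_{q_i}[\mathbf H_i]$, Eq. (1) gives $\widehat{\mathbf R}_i-\mathbf R_i=\frac1k\sum_t\mathbf Y_t$. Now expand:

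$$\mathbb E\Big\|\sum_{t=1}^k\mathbf Y_t\Big\|^{2r}=\sum_{t_1,\dots,t_{2r}=1}^k\mathbb E\big[\langle\mathbf Y_{t_1},\mathbf Y_{t_2}\rangle\cdots\langle\mathbf Y_{t_{2r-1}},\mathbf Y_{t_{2r}}\rangle\big].\tag{3}$$

Each term is at most $B^{2r}$ by Cauchy–Schwarz. If an index $t$ occurs exactly once, the product is linear in $\mathbf Y_t$, so integrating over $\mathbf Y_t$ first shows that the term is zero.

Every remaining sequence $(t_1,\dots,t_{2r})$ has at most $r$ distinct values, so some $r$ of its positions contain all of them. There are at most $2^{2r}$ ways to choose these positions, $k^r$ ways to fill them, and $r^r$ ways to fill the other $r$ positions by copying from them. Hence

$$\mathbb E\Big\|\sum_{t=1}^k\mathbf Y_t\Big\|^{2r}\le(4kr)^rB^{2r}.\tag{4}$$

Dividing by $k^{2r}$ proves the lemma. ∎

## B Proof of Theorem 1

Take $r=\lceil\log_2(1/\delta)\rceil\ge1$, so that $k\ge8rB^2s^2/\epsilon^2$. By Eq. (2), $\widehat{\mathbf R}_g-\mathbf R_g=\sum_i(\widehat{\mathbf R}_i-\mathbf R_i)$. Markov's inequality, the convexity of $\|\cdot\|^{2r}$, and Lemma 1 give, in turn,

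$$\Pr\big(\|\widehat{\mathbf R}_g-\mathbf R_g\|>\epsilon\big)\le\frac{\mathbb E\|\widehat{\mathbf R}_g-\mathbf R_g\|^{2r}}{\epsilon^{2r}}\le\frac{s^{2r-1}}{\epsilon^{2r}}\sum_{i=1}^s\mathbb E\|\widehat{\mathbf R}_i-\mathbf R_i\|^{2r}\le\left(\frac{4rB^2s^2}{k\epsilon^2}\right)^r\le2^{-r}\le\delta.\qquad∎$$

## C Derivation of the Counterexample in Remark 1

This appendix is not needed for Theorem 1. Take $d=m=s=1$, $\sigma_s=\sigma_n=1$, $z_1=0$, a single observation $(x,y)=(0,0)$, and $q_1=\mathcal N(0,2)$. Then $\mathbf H_1\equiv[1;0]$, and the fusion loss is

$$\Big|\frac1k\sum_{t=1}^k\frac{e^{W_t^2/4}}{\sqrt2}-1\Big|.$$

It exceeds $1$ whenever $W_1\ge a:=2\sqrt{\ln(3k)}$, because $3/\sqrt2>2$. Since $(a+1)^2/2\le a^2+1$,

$$\Pr(W_1\ge a)\ \ge\ p(a+1)\ \ge\ \frac{e^{-a^2-1}}{\sqrt{2\pi}}\ =\ \frac{(3k)^{-4}}{e\sqrt{2\pi}}.$$

Thus accuracy $\epsilon=1$ with confidence $1-\delta$ requires $k=\Omega(\delta^{-1/4})$ in this example, which rules out any sample size logarithmic in $1/\delta$. ∎
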